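# Constant inertia in a Halpern-type algorithm for monotone operators: a geometric threshold on 2-uniformly convex, uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial Halpern-type algorithm of Muangchoo, Adamu, Ibrahim and Abubakar uses a safeguard that cuts the inertial parameter according to the iterates. We study when this safeguard can be deleted. To each 2-uniformly convex and uniformly smooth space $E$ we attach a constant $\Lambda(E)\in[4,\infty]$, which is finite exactly when Alber's functional is approximately symmetric. In that case, under standard conditions on the other parameters, the algorithm converges strongly with arbitrary inertial parameters in $[0,\tau]$, provided that $(\Lambda(E)-1)\tau$ plus a step-size term is less than $1$. When the forward operator vanishes, $1/(\Lambda(E)-1)$ is the exact threshold for finite families of operators on finite $\ell_2$-powers of $E$. For one operator on these powers it is optimal within a factor of $8$. On $L_p$, with one operator and no forward term, the threshold is asymptotic to $\frac{p-1}{2}\ln\frac1{p-1}$ as $p\to1$.

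**Keywords** Monotone inclusion · Constant inertia · Halpern iteration · Bregman distance

**Mathematics Subject Classification** 47H05 · 47J25 · 46B20

## 1 Introduction

Let $E$ be a real Banach space, let $A:E\to E^*$ be monotone and let $B:E\to2^{E^*}$ be maximal monotone. The inclusion problem

$$\text{find } z\in E\quad\text{with}\quad 0\in Az+Bz \tag{1}$$

covers composite convex minimization and variational inequalities. On Hilbert spaces, its classical solution method is forward-backward splitting (Passty 1979). On spaces that are 2-uniformly convex and uniformly smooth, strongly convergent Halpern-type versions are due to Shehu (2019) and to Kimura and Nakajo (2019).

Muangchoo et al. (2022) added an inertial step. Let $J$ be the normalized duality map and let $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ be Alber's functional. Their algorithm is the case $A_n=A$, $B_n=B$ of

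$$\begin{cases}x_n=J^{-1}\big(Ja_n+\tau_n(Ja_n-Ja_{n-1})\big),\\ w_n=(J+\nu_nB_n)^{-1}(Jx_n-\nu_nA_nx_n),\\ y_n=J^{-1}\big(\mu_nJu+(1-\mu_n)Jw_n\big),\\ a_{n+1}=J^{-1}\big(\varepsilon_nJx_n+(1-\varepsilon_n)Jy_n\big).\end{cases}\tag{2}$$

We allow $(A_n,B_n)$ to be $N$-periodic in $n$, so that (2) seeks a common solution of $N$ inclusions. Problem (1) is the case $N=1$. Their strong convergence theorem takes $A$ to be $\alpha$-inverse strongly monotone and imposes the safeguard

$$\tau_n\le\min\Big\{\tau,\ \frac{\sigma_n}{\|Ja_n-Ja_{n-1}\|^2},\ \frac{\sigma_n}{\phi(a_n,a_{n-1})}\Big\},\qquad \tau<1,\quad\sum_n\sigma_n<\infty .\tag{3}$$

This rule makes the inertial errors summable by construction. Rules of the same kind appear in Cholamjiak and Shehu (2019) and Adamu et al. (2022).

On Hilbert spaces, small inertia needs no such rule. Alvarez and Attouch (2001) proved weak convergence of the inertial proximal method for nondecreasing $\tau_n\le\tau<1/3$. Extensions were given by Lorenz and Pock (2015), Attouch and Cabot (2019), Maulén et al. (2022) and Cortild and Peypouquet (2025). These arguments rest on inner-product identities. Inertia in the dual variable was studied for minimization problems by Wang et al. (2022). We have not found in the literature a counterpart of the bound $1/3$ for (2) on a given non-Hilbert space.

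This paper supplies one. Let $\Lambda(E)$ be the least constant $\Lambda$ such that

$$\sum_{k=1}^d\phi(v_{k+1},v_{k-1})\le\Lambda\sum_{k=1}^d\phi(v_{k+1},v_k)\tag{4}$$

for every $d$ and every $d$-periodic sequence in $E$. Put $\Lambda(E)=\infty$ if there is no such constant. Let $c>0$ satisfy $\phi(x,y)\ge c\|x-y\|^2$, and write $E^d$ for the $\ell_2$-sum of $d$ copies of $E$. For $E$ 2-uniformly convex and uniformly smooth, we prove the following.

* Suppose $\Lambda(E)<\infty$ and that $\nu_n,\mu_n,\varepsilon_n$ satisfy conditions (C1) and (C2) of Theorem 3.1. Then (2) converges strongly for arbitrary $\tau_n\in[0,\tau]$ whenever
$$(\Lambda(E)-1)\,\tau+\limsup_{n\to\infty}\frac{(1-\varepsilon_n)\nu_n}{2\alpha c}<1.\tag{5}$$
* If $1/(\Lambda(E)-1)<\tau<1$, then (2) can diverge geometrically on some $E^d$, with $A_n=0$ and $N=d$. If $8/(\Lambda(E)-1)<\tau<1$, this happens on $E^4$ with $N=1$ (Theorem 3.2).
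* The constant $\Lambda(L_p)$ is finite for $1<p\le2$ and tends to the Hilbert value $4$ as $p\to2$. As $p\to1$, the bound $1/(\Lambda(L_p)-1)$ is asymptotically optimal for one operator on $L_p$ itself (Theorem 4.1).

## 2 Preliminaries

All spaces are real, nonzero, 2-uniformly convex and uniformly smooth. Then $J$ is a homogeneous monotone bijection that is uniformly continuous on bounded sets, and $J^{-1}$ is the gradient of $\frac12\|\cdot\|^2$ on $E^*$. The constant $c$ exists by 2-uniform convexity. See Xu (1991) and Alber and Ryazantseva (2006). An operator $A$ is $\alpha$-inverse strongly monotone if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$.

Write $[x,y,w]:=2\langle w-y,Jy-Jx\rangle$. The following facts are immediate.

**P1:** $\phi(x,y)\ge(\|x\|-\|y\|)^2$.

**P2:** $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$. Hence $\|x-y\|\le\|Jx-Jy\|/c$.

**P3:** $\phi(w,x)=\phi(w,y)+\phi(y,x)+[x,y,w]$.

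**P4:** For $\xi,h\in E^*$, put $v(t)=J^{-1}(\xi+th)$ and $F(t)=\langle v(t)-v(0),h\rangle$. Then $F$ is continuous and nondecreasing, $F(0)=0$, and
$$\phi(v(a),v(b))=2\int_a^b\big(F(t)-F(a)\big)\,dt .$$

On $E^d$ the map $J$ acts coordinatewise and $\phi$ is additive, so $\Lambda(E^d)=\Lambda(E)$. By P3, inequality (4) is equivalent to

$$\sum_{k=1}^d[v_{k-1},v_k,v_{k+1}]\le(\Lambda-2)\sum_{k=1}^d\phi(v_{k+1},v_k).\tag{6}$$

**Lemma 2.1** (Rockafellar 1970; Alber and Ryazantseva 2006). *Let $B$ be maximal monotone and let $A:E\to E^*$ be monotone and continuous. Then $(J+\nu B)^{-1}$ is single-valued and defined on all of $E^*$ for every $\nu>0$. The sum $A+B$ is maximal monotone, so its zero set is closed and convex and its graph is sequentially weak-strong closed.*

*If $\Omega$ is nonempty, closed and convex, then $\phi(\cdot,u)$ has a unique minimizer $z=\Pi_\Omega u$ on $\Omega$, and $\langle v-z,Ju-Jz\rangle\le0$ for all $v\in\Omega$.*

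**Lemma 2.2** (Xu 2002). *Let $s_k\ge0$ satisfy $s_{k+1}\le(1-Z_k)s_k+Z_k\Delta_k+c_k$, where $Z_k\in[0,1]$, $\sum Z_k=\infty$, $\limsup\Delta_k\le0$, $c_k\ge0$ and $\sum c_k<\infty$. Then $s_k\to0$.*

The next estimate is a variant of one in Kimura and Nakajo (2019).

**Lemma 2.3.** *Let $A$ be $\alpha$-inverse strongly monotone, let $B$ be maximal monotone, and let $0\in Az+Bz$. If $w=(J+\nu B)^{-1}(Jx-\nu Ax)$, then*
$$\phi(z,w)\le\phi(z,x)-\Big(1-\frac{\nu}{2\alpha c}\Big)\phi(w,x).$$

*Proof.* By monotonicity of $B$,
$$\langle w-z,Jx-Jw\rangle\ge\nu\langle w-z,Ax-Az\rangle\ge\nu\alpha\|Ax-Az\|^2-\nu\|w-x\|\|Ax-Az\|\ge-\frac{\nu}{4\alpha}\|w-x\|^2 .$$
By P3, twice the left side equals $\phi(z,x)-\phi(z,w)-\phi(w,x)$. ∎

We now turn (4) into a one-step inequality. The construction is the "available storage" of Willems (1972).

**Lemma 2.4.** *Suppose $\Lambda(E)<\infty$ and put $L=\Lambda(E)-2$. Then $L\ge2$, and there is $S:E\times E\to\mathbb R$ such that, for all $x,y,w$,*

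$$0\le S(x,y)\le L\phi(y,x),\qquad [x,y,w]\le L\phi(w,y)-S(y,w)+S(x,y).\tag{7}$$

*In particular,*

$$[x,y,w]\le L\big(\phi(w,y)+\phi(y,x)\big).\tag{8}$$

*Proof.* Given $v_0,\dots,v_m$, put $p_j=v_m+\frac jM(v_0-v_m)$. Apply (6) to the periodic repetition of $v_0,\dots,v_m,p_0,\dots,p_M$. The brackets centred at the two copies of $v_m$ and of $v_0$ vanish. Those centred at $p_1,\dots,p_{M-1}$ are nonnegative because $J$ is monotone. By P2,
$$\sum_{j=1}^M\phi(p_j,p_{j-1})\le\frac2M\langle v_0-v_m,Jv_0-Jv_m\rangle .$$
Letting $M\to\infty$ gives
$$\sum_{k=1}^{m-1}[v_{k-1},v_k,v_{k+1}]\le L\sum_{k=1}^m\phi(v_k,v_{k-1}).$$
For $v_k=kv$ with $v\neq0$, this reads $2(m-1)\le Lm$. Hence $L\ge2$.

Define
$$S(x,y)=\sup\Big\{\sum_{k=1}^{m-1}\big([v_{k-1},v_k,v_{k+1}]-L\phi(v_{k+1},v_k)\big):\ m\ge1,\ v_0=x,\ v_1=y\Big\}.$$
The choice $m=1$ gives $S\ge0$, and the preceding inequality gives $S(x,y)\le L\phi(y,x)$. Placing $x$ in front of an arbitrary chain that starts with $y,w$ gives the last inequality in (7). ∎

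On a Hilbert space $\phi(x,y)=\|x-y\|^2$, so (4) holds with $\Lambda=4$. Thus $\Lambda(E)=4$ there.

**Lemma 2.5.** *Let $s>0$. Suppose that, in the notation of P4,*

$$\phi(v(0),v(s))\le\phi(v(0),v(-1))\quad\text{for all }\xi,h\in E^*.\tag{9}$$

*Then $\Lambda(E)\le2+2/s$.*

*Proof.* Put $x'=J^{-1}(Jy+s(Jy-Jx))$. By P3 and (9),
$$0\le\phi(w,x')=\phi(w,y)+\phi(y,x')-s[x,y,w]\le\phi(w,y)+\phi(y,x)-s[x,y,w].$$
Sum this along a periodic sequence and use (6). ∎

Following Kindermann (2018), call $\phi$ *approximately symmetric* if $\phi(x,y)\le K\phi(y,x)$ for some $K\ge1$ and all $x,y$. Equivalently, the symmetry coefficient of Bauschke et al. (2017) is positive.

**Lemma 2.6.** *$\Lambda(E)<\infty$ if and only if $\phi$ is approximately symmetric.*

*Proof.* We use the notation of P4. Assume approximate symmetry and put $\psi(t)=\phi(v(0),v(t))$. By P2,
$$t\psi'(t)=\phi(v(0),v(t))+\phi(v(t),v(0))\le(1+K)\psi(t).$$
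So $t^{-1-K}\psi(t)$ is nonincreasing for $t>0$. Using P4, and then this fact with base point $\xi-h$, we get
$$\phi(v(0),v(1))\le\phi(v(-1),v(1))\le2^{1+K}\phi(v(-1),v(0))\le K2^{1+K}\phi(v(0),v(-1)).$$
Since $\psi$ is convex and $\psi(0)=0$, condition (9) holds with $s=(K2^{1+K})^{-1}$.

Conversely, let $L=\Lambda(E)-2<\infty$. Put $t=1/(2L+2)$ and $\Delta=F(1)-F(1-t)$. Inequality (8) for $v(0),v(1-t),v(1)$, together with P4, gives
$$(1-t)\Delta\le Lt\Delta+LF(1-t).$$
Hence $\Delta\le2LF(1-t)$, and
$$\phi(v(1),v(0))\le2F(1)\le2(2L+1)F(1-t)\le\frac{2L+1}{t}\,\phi(v(0),v(1)).\qquad∎$$

The last lemma produces divergent orbits. We call $\tau\in(0,1)$ *unstable for $N$ operators on $X$* if the following holds for every sufficiently small $\varepsilon>0$, every $\nu>0$, every $u\in X$ and every null sequence $\{\mu_n\}\subset(0,1)$:

> There are maximal monotone operators $B_1,\dots,B_N$ on $X$ with $0\in B_i0$, and points $a_0,a_1$, such that (2) with $A_n=0$, $\tau_n=\tau$, $\varepsilon_n=\varepsilon$, $\nu_n=\nu$ gives $\|a_n\|\to\infty$ at a geometric rate.

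For a $d$-periodic sequence $(v_k)$, put $g_k=(1+\tau)Jv_{k-1}-\tau Jv_{k-2}-Jv_k$. Over one period, $\sum_k\phi(v_k,v_{k-j})=2\sum_k\langle v_k,Jv_k-Jv_{k-j}\rangle$. Therefore

$$2\sum_{k=1}^d\langle v_k,g_k\rangle=\tau\sum_{k=1}^d\phi(v_{k+1},v_{k-1})-(1+\tau)\sum_{k=1}^d\phi(v_{k+1},v_k).\tag{10}$$

Cycles and their cyclic shifts were used by Goujaud et al. (2023) to refute convergence of the Euclidean heavy-ball method. We adapt that idea.

**Lemma 2.7.** *Let $\tau\in(0,1)$ and let $(v_k)$ be $d$-periodic in $X$. Suppose that $\langle v_k,g_l\rangle=\gamma(l-k)$ depends only on $l-k$, and that*

$$\gamma(0)>0,\qquad\gamma(i)+\gamma(-i)<2\gamma(0)\quad\text{whenever }N\mid i\text{ and }d\nmid i .\tag{11}$$

*Then $\tau$ is unstable for $N$ operators on $X$. The second condition in (11) follows from the first if $N=d$, or if $d=4$ and $g_{k+2}=-g_k$ for all $k$.*

*Proof.* If $N=d$, the second condition is vacuous. If $d=4$ and $g_{k+2}=-g_k$, then $\gamma(1)+\gamma(-1)=0$ and $\gamma(\pm2)=-\gamma(0)$. This proves the last assertion.

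Let $\lambda>1$ and set $a_n=\lambda^nv_n$ for large $n$. Define $x_n$ by the first line of (2). Define $y_n$ and $w_n$ by solving the fourth and third lines. Put $f_n=Jx_n-Jw_n$.

Since $\mu_n\to0$, we have $\lambda^{-n}w_n-\bar w_n\to0$ and $\lambda^{-n}f_n-\bar f_n\to0$, where
$$\chi_n=(1+\tau)Jv_n-\frac\tau\lambda Jv_{n-1},\qquad J\bar w_n=\frac{\lambda Jv_{n+1}-\varepsilon\chi_n}{1-\varepsilon},\qquad\bar f_n=\chi_n-J\bar w_n .$$
These sequences are $d$-periodic and continuous in $(\lambda,\varepsilon)$. At $(1,0)$ we have $\bar w_n=v_{n+1}$ and $\bar f_n=g_{n+1}$.

Put $\gamma_{nm}=\langle\bar w_n,\bar f_m\rangle$ and fix $(\lambda,\varepsilon)$ close to $(1,0)$, with $\lambda>1$ and $\varepsilon>0$. By (11), all $\gamma_{nn}$ are positive, and there is $\delta\in(0,1)$ with
$$\gamma_{nm}+\gamma_{mn}\le2(1-\delta)\sqrt{\gamma_{nn}\gamma_{mm}}\quad\text{if }N\mid n-m\text{ and }d\nmid n-m .$$
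Treating the case $d\mid n-m$ separately, we obtain, for all $n>m$ with $N\mid n-m$,
$$\langle\lambda^n\bar w_n-\lambda^m\bar w_m,\ \lambda^n\bar f_n-\lambda^m\bar f_m\rangle\ge\min\{\delta,(1-\lambda^{-1})^2\}\,\gamma_{nn}\lambda^{2n}.$$
The left side differs from $\langle w_n-w_m,f_n-f_m\rangle$ by $o(1)\lambda^{2n}$ as $m\to\infty$, uniformly in $n>m$. Also $\langle w_n,f_n\rangle>0$ for large $n$. So, for some $n_0$, each set
$$\{(0,0)\}\cup\{(w_n,f_n/\nu):n\ge n_0,\ n\equiv i \bmod N\}$$
is monotone. Let $B_i$ be a maximal monotone extension of it. Then (2) holds for all $n\ge n_0$.

It remains to reach this orbit from the index $1$. For $n=n_0-1,\dots,1$, with $a_n$ and $a_{n+1}$ known, Lemma 2.1 provides $w_n$ and $f_n\in\nu B_nw_n$ such that
$$\big(1-(1-\varepsilon)\mu_n\big)Jw_n+\varepsilon f_n=Ja_{n+1}-(1-\varepsilon)\mu_nJu .$$
Set $Jx_n=Jw_n+f_n$ and $Ja_{n-1}=\big((1+\tau)Ja_n-Jx_n\big)/\tau$. Then (2) holds at step $n$ as well. Finally, every $v_k$ is nonzero because $\gamma(0)>0$, so $\|a_n\|$ grows like $\lambda^n$. ∎

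## 3 Main results

**Theorem 3.1.** *Let $E$ be 2-uniformly convex and uniformly smooth, with $\Lambda(E)<\infty$. For $i=1,\dots,N$, let $A_i:E\to E^*$ be $\alpha$-inverse strongly monotone and let $B_i$ be maximal monotone. Extend both families periodically, and suppose that $\Omega=\bigcap_i(A_i+B_i)^{-1}0\ne\emptyset$. Assume:*

* **(C1)** *$0<\inf\nu_n\le\sup\nu_n<2\alpha c$.*
* **(C2)** *$\mu_n\in(0,1)$, $\varepsilon_n\in[0,1)$, $\mu_n\to0$ and $\sum(1-\varepsilon_n)\mu_n=\infty$. If $N\ge2$, also $\sup\varepsilon_n<1$.*
* **(C3)** *$\tau_n\in[0,\tau]$, where $\tau$ satisfies (5).*

*Then, for all $a_0,a_1,u\in E$, the sequence $\{a_n\}$ generated by (2) converges strongly to $\Pi_\Omega u$.*

*Proof.* Put $z=\Pi_\Omega u$, $L=\Lambda(E)-2$, and
$$\rho_n=1-\varepsilon_n,\qquad\theta_n=\frac{\nu_n}{2\alpha c},\qquad\zeta_n=\frac{\rho_n\mu_n}2 .$$
With $S$ from Lemma 2.4, write
$$V_n=\phi(z,a_n),\qquad D_n=\phi(a_n,a_{n-1}),\qquad S_n=S(a_{n-1},a_n).$$
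Choose $\delta>0$ such that, for all large $n$,
$$\theta_n\le1-3\delta,\qquad(L+1)\tau+\rho_n\theta_n\le1-4\delta,\qquad\mu_n\le\delta .$$
Set $\kappa=(L+1)\tau+\delta\le1-3\delta$. All estimates below are for large $n$.

*Step 1: the passage from $x_n$ to $a_{n+1}$.* The function $\xi\mapsto\phi(z,J^{-1}\xi)$ is convex, vanishes at $Jz$, and has gradient $2(J^{-1}\xi-z)$. Hence
$$\phi(z,y_n)\le(1-\mu_n)\phi(z,w_n)+\mu_n\beta_n,\qquad\beta_n:=\min\{\phi(z,u),\,2\langle y_n-z,Ju-Jz\rangle\}.$$
The first entry of the minimum comes from convexity. The second comes from the gradient inequality between $Jy_n$ and $\mu_nJz+(1-\mu_n)Jw_n$.

By P3,
$$\varepsilon_n\phi(z,x_n)+\rho_n\phi(z,y_n)=V_{n+1}+\varepsilon_n\phi(a_{n+1},x_n)+\rho_n\phi(a_{n+1},y_n).$$
Combining these relations with Lemma 2.3 gives

$$V_{n+1}\le(1-2\zeta_n)\phi(z,x_n)+2\zeta_n\beta_n-\varepsilon_n\phi(a_{n+1},x_n)-\rho_n(1-\theta_n-\delta)\phi(w_n,x_n).\tag{12}$$

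We claim that there are numbers $o_n\ge0$ with $o_n\to0$ and

$$\phi(a_{n+1},x_n)\le\phi(y_n,x_n)\le(1+\delta)\phi(w_n,x_n)+\mu_no_n\big(1+\phi(z,x_n)\big).\tag{13}$$

The point $Ja_{n+1}$ lies on the segment from $Jx_n$ to $Jy_n$, so $[x_n,a_{n+1},y_n]\ge0$. By P3 this gives the first inequality.

For the second, put $R=L/\delta$ and $w_n'=w_n+R(y_n-w_n)$. By (8),
$$[x_n,w_n,y_n]=R^{-1}[x_n,w_n,w_n']\le\delta\phi(w_n',w_n)+\delta\phi(w_n,x_n).$$
By convexity, $\phi(y_n,w_n)\le R^{-1}\phi(w_n',w_n)$. As $\delta+R^{-1}\le1$, P3 yields
$$\phi(y_n,x_n)\le(1+\delta)\phi(w_n,x_n)+\phi(w_n',w_n).$$

Let $m_n=\|u\|+\|w_n\|$ and $\omega(t)=\sup\{\|J(v+h)-Jv\|:\|v\|\le1,\ \|h\|\le t\}$. By P2, $\|w_n'-w_n\|\le R\mu_nm_n/c$. By P2 again and the homogeneity of $J$,
$$\phi(w_n',w_n)\le\frac{2R}{c}\,\mu_n\,\omega(R\mu_n/c)\,m_n^2 .$$
Here $\omega(R\mu_n/c)\to0$. Moreover $m_n\le\|u\|+\|z\|+\phi(z,x_n)^{1/2}$ by P1 and Lemma 2.3. This proves (13).

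Multiply (13) by $\rho_n(1-\theta_n-3\delta)\in[0,\rho_n]$ and add the result to (12). Since $\varepsilon_n+\rho_n(1-\theta_n-3\delta)\ge\kappa$, and $o_n\le\frac12$ eventually,

$$V_{n+1}\le(1-\zeta_n)\phi(z,x_n)-\kappa\phi(a_{n+1},x_n)+2\zeta_n(\beta_n+o_n)-\delta\rho_n\phi(w_n,x_n).\tag{14}$$

*Step 2: an energy that absorbs the inertia.* We use weights of the kind employed by Attouch and Cabot (2019):
$$t_n=\tau_n+\tau_n\tau_{n+1}+\tau_n\tau_{n+1}\tau_{n+2}+\cdots .$$
They satisfy $t_n=\tau_n(1+t_{n+1})$ and $0\le t_n\le\bar t:=\tau/(1-\tau)$. Also $L\bar t<1$, because $(L+1)\tau<1$. Define
$$P_n=S_n-[a_{n-1},a_n,z]=V_n-V_{n-1}+D_n+S_n,\qquad\Gamma_n=V_n+t_nP_n .$$
By (7), $P_n\ge-LV_n$. Hence $\Gamma_n\ge(1-L\bar t\,)V_n\ge0$.

For every $v\in E$, P3 gives

$$\phi(v,x_n)=\phi(v,a_n)+\phi(a_n,x_n)-\tau_n[a_{n-1},a_n,v].\tag{15}$$

Take $v=x_n$ and use (7) and $L\tau_n\le1$. This shows that $r_n:=\tau_nS_n-\phi(a_n,x_n)\ge0$. Taking $v=z$, and then $v=a_{n+1}$ together with (7), gives
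$$\phi(z,x_n)=V_n+\tau_nP_n-r_n,\qquad\phi(a_{n+1},x_n)\ge D_{n+1}-r_n-\tau_n(LD_{n+1}-S_{n+1}).$$

Insert both in (14). The coefficient of $r_n$ is $\kappa+\zeta_n-1\le0$. Since $\kappa\le1$ and $LD_{n+1}-S_{n+1}\ge0$,
$$V_{n+1}\le(1-\zeta_n)(V_n+\tau_nP_n)-\kappa D_{n+1}+\tau_n(LD_{n+1}-S_{n+1})+2\zeta_n(\beta_n+o_n)-\delta\rho_n\phi(w_n,x_n).$$
We substitute this bound into the first of the identities
$$\Gamma_{n+1}=(1+t_{n+1})V_{n+1}-t_{n+1}V_n+t_{n+1}(D_{n+1}+S_{n+1}),$$
$$(1+t_{n+1})(V_n+\tau_nP_n)=\Gamma_n+t_{n+1}V_n .$$
By the second identity, the terms containing $V_n$ and $P_n$ add up to at most $(1-\zeta_n)\Gamma_n$. The terms containing $D=D_{n+1}$ and $S_{n+1}$ add up to
$$-\kappa D+t_{n+1}\big((1-\kappa)D+S_{n+1}\big)+t_n(LD-S_{n+1})\le\big(-\kappa+\bar t\,(L+1-\kappa)\big)D=-\frac{\delta D}{1-\tau}.$$
Consequently

$$\Gamma_{n+1}\le(1-\zeta_n)\Gamma_n+\zeta_nb_n-\delta e_n,\tag{16}$$

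where
$$b_n=2(1+\bar t\,)\max\{\beta_n+o_n,0\},\qquad e_n=\rho_n\phi(w_n,x_n)+D_{n+1}.$$
Since $\beta_n\le\phi(z,u)$, the sequence $\{b_n\}$ is bounded. By (16), so is $\{\Gamma_n\}$. Hence $\{a_n\}$, $\{x_n\}$, $\{w_n\}$ and $\{y_n\}$ are bounded.

*Step 3: convergence.* Let $I_k=\{kN+1,\dots,kN+N\}$ and $Z_k=1-\prod_{n\in I_k}(1-\zeta_n)$. Then $\max_{I_k}\zeta_n\le Z_k\le\sum_{I_k}\zeta_n$, so $Z_k\to0$ and $\sum Z_k=\infty$. Iterating (16) over $I_k$ gives, for large $k$,
$$\Gamma_{(k+1)N+1}\le(1-Z_k)\Gamma_{kN+1}+Z_k\Delta_k,\qquad\Delta_k=\sum_{n\in I_k}b_n-\frac{\delta}{2Z_k}\sum_{n\in I_k}e_n .$$

Suppose that $\Delta_k\ge\eta>0$ along a subsequence. All limits in this paragraph and the next are taken along it, with $n\in I_k$. We have $\sum_{I_k}e_n=O\big(\sum_{I_k}\rho_n\mu_n\big)$. Since either $N=1$ or $\inf\rho_n>0$, it follows that $\phi(w_n,x_n)\to0$ and $D_{n+1}\to0$. By (13), also $y_n-x_n\to0$ and $a_{n+1}-x_n\to0$. So all the points $x_n,w_n,y_n$ lie within $o(1)$ of $x_{kN+1}$.

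Pass to a further subsequence with $x_{kN+1}\rightharpoonup v$. We have
$$\nu_n^{-1}(Jx_n-Jw_n)+A_nw_n-A_nx_n\in(A_n+B_n)w_n,$$
and the left side tends to $0$ in norm. Each of the $N$ pairs of operators occurs in every block, so Lemma 2.1 gives $v\in\Omega$. Then
$$\limsup\beta_n\le2\langle v-z,Ju-Jz\rangle\le0 .$$
Hence $b_n\to0$, which contradicts $\Delta_k\ge\eta$.

Thus $\limsup\Delta_k\le0$, and Lemma 2.2 gives $\Gamma_{kN+1}\to0$. By (16), $\Gamma_{n+1}\le\Gamma_n+o(1)$, so the whole sequence $\{\Gamma_n\}$ tends to $0$. Finally, $c\|a_n-z\|^2\le\Gamma_n/(1-L\bar t\,)\to0$. ∎

**Remark 1.** For $N=1$, the same energy recovers the safeguarded theorem under (C1), (C2) and (3), even if $\Lambda(E)=\infty$. Put $h_n=Ja_n-Ja_{n-1}$ and redefine $S_n=2\bar t\,\|h_n\|^2/c$. By P2 and P4, $\phi(a_n,J^{-1}(Ja_n+th_n))\le tS_n$ for $0\le t\le2\bar t$. This gives $r_n\ge0$ and $V_n+2\bar tP_n\ge0$, so $\Gamma_n\ge V_n/2$. Inequality (12) gives (14) with $\kappa=o_n=0$. Then (16) holds with $-\delta D_{n+1}$ replaced by $t_{n+1}(D_{n+1}+S_{n+1})$, which is summable by (3). Step 3 does not need $D_{n+1}\to0$ when $N=1$.

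If all $A_i$ vanish, $\alpha$ may be taken arbitrarily large, and (5) becomes $\tau<1/(\Lambda(E)-1)$. The same bound applies on every $E^d$. We now show that it cannot be raised. We use the convention $1/\infty=0$.

**Theorem 3.2.** *Let $E$ be 2-uniformly convex and uniformly smooth, and let $\tau\in(0,1)$.*

*(a) If $\tau>1/(\Lambda(E)-1)$, then for some $d$, $\tau$ is unstable for $d$ operators on $E^d$.*

*(b) If $\tau>8/(\Lambda(E)-1)$, then $\tau$ is unstable for one operator on $E^4$.*

*Proof.* A $d$-periodic sequence $(v_k)$ in $E$ gives the $d$-periodic sequence $\mathbf v_k=(v_{k+1},\dots,v_{k+d})$ in $E^d$. For this sequence,
$$\langle\mathbf v_k,\mathbf g_l\rangle=\gamma(l-k),\qquad\gamma(i)=\sum_{j=1}^d\langle v_j,g_{j+i}\rangle .$$

(a) Since $1+1/\tau<\Lambda(E)$, some $d$-periodic sequence violates (4) with the constant $1+1/\tau$. By (10), $\gamma(0)>0$. Apply Lemma 2.7 with $N=d$.

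(b) Put $s=2\tau/(8-\tau)$. Then $s<\tau/2$, $\tau=8s/(2+s)$, and $2+2/s=1+8/\tau<\Lambda(E)$. By Lemma 2.5, (9) fails for some $\xi,h$. With $F$ as in P4,
$$sF(s)\ge\int_0^sF>\int_{-1}^0|F|\ge\tfrac12|F(-\tfrac12)| .$$
So $P=F(s)$ and $Q=|F(-\frac12)|$ satisfy $0\le Q<2sP$.

Put $b=\frac12+s$, and let $(v_1,v_2,v_3,v_4)=(v(0),v(s),v(-\frac12),v(-b))$, extended periodically. Then
$$g_1=-g_3=-(b+\tau s)h,\qquad g_2=-g_4=(\tau b-s)h .$$
Since $\tau b>s$ and $-F(-b)\ge Q$,
$$\begin{aligned}\gamma(0)&=(\tau b-s)\big(P-F(-b)\big)-(b+\tau s)Q\\&\ge(\tau b-s)P-\Big(\frac{1-\tau}2+2s\Big)Q\\&>\Big(\frac\tau2-2s+2\tau s-4s^2\Big)P=\frac{s^2(6-4s)}{2+s}\,P>0 .\end{aligned}$$
Apply Lemma 2.7 with $d=4$ and $N=1$. ∎

**Corollary 3.3.** *For a 2-uniformly convex and uniformly smooth space $E$, the following are equivalent.*

*(i) Alber's functional on $E$ is approximately symmetric.*

*(ii) There is $\tau\in(0,1)$ such that (2) on $E^4$, with $N=1$, $A=0$ and $\tau_n=\tau$, converges strongly for every maximal monotone $B$ with a zero, all $a_0,a_1,u$, and all parameters satisfying (C1) and (C2).*

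*Proof.* Combine Lemma 2.6, Theorem 3.1 and Theorem 3.2(b). ∎

## 4 An application and examples

We apply the results to Lebesgue spaces. For $1<p\le2$ and $q=p/(p-1)$, put
$$M_q=\max_{0\le r\le1}\frac{r-r^{q-1}}{1+r^q},\qquad\hat\tau_p=\frac{1-M_q}{1+M_q}.$$
The number $M_q$ is the numerical radius of a quarter turn of $\ell_q^2$. It is familiar from work on the numerical index (Martín et al. 2011).

**Theorem 4.1.** *Let $E$ be a real $L_p$-space of dimension at least $2$, with $1<p\le2$.*

*(a) $\Lambda(E)\le4(2q-3)(3-p)$.*

*(b) Every $\tau\in(\hat\tau_p,1)$ is unstable for one operator on $E$ itself.*

*(c) As $p\to1$, both $1/(\Lambda(E)-1)$ and $\hat\tau_p$ equal $(1+o(1))\dfrac{\ln q}{2q}$, uniformly in $E$.*

*Proof.* Write $a^{\langle r\rangle}=|a|^r\operatorname{sgn}a$ and $Y(a,b)=|a|^p/p+|b|^q/q-ab\ge0$. For unit vectors, $Jx=x^{\langle p-1\rangle}$ and $\phi(w,x)=2\int Y(w,Jx)$. For nonzero vectors, with $\hat x=x/\|x\|$,

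$$\phi(w,x)=(\|w\|-\|x\|)^2+\|w\|\|x\|\,\phi(\hat w,\hat x).\tag{17}$$

(a) Put $U=|a|^{p/2}$ and $W=|b|^{q/2}$. The weighted arithmetic-geometric mean inequality gives
$$|ab|\le\Big(1-\frac2q\Big)U^2+\frac2qUW,\qquad2UW\le p|ab|+(2-p)W^2 .$$
If $ab\ge0$, these yield $(U-W)^2/q\le Y(a,b)\le(U-W)^2/p$, an inequality found in Aldaz (2008). If $ab<0$, they yield
$$\frac{(U+W)^2}{q(3-p)}\le Y(a,b)\le\Big(2-\frac3q\Big)(U+W)^2 .$$
So in all cases $2Y(a,b)$ lies between $m_1$ and $m_2$ times $(a^{\langle p/2\rangle}-b^{\langle q/2\rangle})^2$, where
$$m_1=\frac2{q(3-p)}\le1\le m_2=4-\frac6q .$$

Let $\mathcal Mx=\|x\|\hat x^{\langle p/2\rangle}$, with $\mathcal M0=0$, be the norm-preserving Mazur map into $L_2$. Using (17) in $E$ and in $L_2$, we obtain
$$m_1\|\mathcal Mw-\mathcal Mx\|_2^2\le\phi(w,x)\le m_2\|\mathcal Mw-\mathcal Mx\|_2^2 .$$
Since $\Lambda(L_2)=4$, this gives $\Lambda(E)\le4m_2/m_1$, which is (a).

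(b) The hypotheses of Lemma 2.7 involve only the numbers $\langle v_k,Jv_l\rangle$, and linear isometric embeddings preserve these. So it suffices to check the hypotheses in $\ell_p^2$.

Let $r$ attain $M_q$, let $\mathcal R(a,b)=(-b,a)$, and put $Jv_k=\mathcal R^k(1,r)$. The map $\mathcal R$ commutes with $J$ and preserves the pairing. Hence $\langle v_k,g_l\rangle$ depends only on $l-k$, and $g_{k+2}=-g_k$. Now $v_0$ is a positive multiple of $(1,r^{q-1})$, and $g_0=(1+\tau)(r,-1)-(1-\tau)(1,r)$. So $\gamma(0)$ has the sign of
$$(1+\tau)(r-r^{q-1})-(1-\tau)(1+r^q).$$
This is positive for $\tau>\hat\tau_p$, and Lemma 2.7 applies with $d=4$, $N=1$.

(c) Theorem 3.1 and part (b) give $1/(\Lambda(E)-1)\le\hat\tau_p$. The choice $r=q^{-1/(q-1)}$ gives $M_q\ge1-(1+o(1))\frac{\ln q}q$, and so $\hat\tau_p\le(1+o(1))\frac{\ln q}{2q}$. It remains to prove that $\Lambda(E)\le(2+o(1))q/\ln q$.

*A scalar inequality.* Fix $\eta\in(0,1)$ and $H\in(2,2/\eta)$. Put $s=\eta\frac{\ln q}{2q}$ and $f(h)=|1+h|^q-1-qh$. For all real $h$,
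$$f(sh)\le\frac{q(q-1)}2s^2h^2(1+s|h|)^{q-2},\qquad f(-h)\ge\frac{q(q-1)h^2}{2(1+q|h|)} .$$
The first bound, and the second for $h\le0$, follow from $f''(h)=q(q-1)|1+h|^{q-2}$. For $h>0$, use
$$f(-h)=q\int_0^h\big(1-(1-t)^{\langle q-1\rangle}\big)\,dt,\qquad(1-t)^{\langle q-1\rangle}\le\frac1{1+(q-1)t}.$$
For $|h|\ge H$ we also have $f(-h)\ge(|h|-1)^q$. This is direct for $h>0$, and follows from $f(|h|)\ge|h|^q$ for $h<0$.

Treating $|h|\le H$ and $|h|\ge H$ separately, we get $f(sh)\le\delta_qf(-h)$ for all $h$, where
$$\delta_q=\max\Big\{s^2(1+qH)\,q^{\eta H/2},\ 2(qs)^2\Big(\frac{1+sH}{H-1}\Big)^{q-2}\Big\}.$$
Since $\eta H<2<H$, we have $\delta_q\to0$ as $q\to\infty$.

*Unit vectors.* If $b=a^{\langle p-1\rangle}$, then $Y(a,b(1+h))=|b|^qf(h)/q$. Hence $Y(a,b+sk)\le\delta_qY(a,b-k)$ for all real $k$. By continuity this also holds for $a=0$.

For unit vectors $x,y,w$ and $k=Jy-Jx$, we therefore have, pointwise,
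$$0\le Y(w,Jy+sk)=Y(w,Jy)+Y(y,Jy+sk)-s(w-y)k\le Y(w,Jy)+\delta_qY(y,Jx)-s(w-y)k .$$
Integration and P3 give
$$\phi(w,x)\le K_1\phi(w,y)+K_2\phi(y,x),\qquad K_1=1+\frac1s,\quad K_2=1+\frac{\delta_q}s .$$

*General vectors.* By homogeneity and continuity we may assume $\|y\|=1$ and $x,w\ne0$. Fix $\vartheta>1$ and put $C=\vartheta^2/(\vartheta-1)$. Let $m$ and $m'$ be the larger and the smaller of $\|x\|$ and $\|w\|$. We have $\phi(\hat w,\hat x)\le4$ and $4m(m-\vartheta)\le C(m-1)^2$. Thus
$$mm'\phi(\hat w,\hat x)\le\vartheta m'\phi(\hat w,\hat x)+C(m-1)^2 .$$
Apply the inequality for unit vectors to $\phi(\hat w,\hat x)$, and use (17) and P1. This gives
$$\phi(w,x)\le(\vartheta K_1+C+2)\,\phi(w,y)+(\vartheta K_2+C+2)\,\phi(y,x).$$
Summing along a periodic sequence,
$$\Lambda(E)\le\vartheta(K_1+K_2)+2C+4=\Big(\frac{2\vartheta}\eta+o(1)\Big)\frac q{\ln q}.$$
Since $\vartheta$ and $\eta$ may be taken arbitrarily close to $1$, the proof is complete. ∎

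**Example 1 (sparse recovery in $\ell_{3/2}$).** Let $T\ne0$ be a bounded linear map from $\ell_{3/2}$ to a Hilbert space. Consider the minimization of $\frac12\|Tx-b\|^2+\lambda\|x\|_1$ with $\lambda>0$. A minimizer exists by coercivity. The problem has the form (1) with $Ax=T^*(Tx-b)$, $B=\partial(\lambda\|\cdot\|_1)$ and $\alpha=\|T\|^{-2}$.

On $L_p$ one may take $c=p-1$ (Xu 1991), and Theorem 4.1(a) gives $\Lambda(\ell_{3/2})\le18$. So (2), with $\mu_n=1/(n+1)$ and constant parameters $\tau\ge0$, $\varepsilon\in[0,1)$ and $\nu$, converges strongly to a minimizer whenever
$$0<\nu\|T\|^2<1,\qquad17\tau+(1-\varepsilon)\nu\|T\|^2<1 .$$

**Example 2 (the Euclidean plane).** Identify $\mathbb R^2$ with $\mathbb C$, and take $v_k=e^{ik\theta}$ with $\theta=2\pi/d$. Then
$$\gamma(0)=(1-\cos\theta)\big(\tau(1+2\cos\theta)-1\big),\qquad\gamma(j)+\gamma(-j)=2\gamma(0)\cos j\theta .$$
For $\tau\in(1/3,1)$ and large $d$, Lemma 2.7 applies with $N=1$. So here the bound $1/(\Lambda(E)-1)=1/3$ is exact already for one operator.

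**Example 3 (a plane with $\Lambda(E)=\infty$).** Put $G(b)=\int_0^{|b|}(|b|-t)e^{-1/t}\,dt$. Let $E^*$ be $\mathbb R^2$ with unit ball $\{(a,b):a^2+G(b)\le1\}$. This norm is strictly convex and $C^\infty$ away from the origin. So $E^*$ is uniformly convex and 2-uniformly smooth, and $E$ is uniformly smooth and 2-uniformly convex.

For $\xi=(1,0)$ and $h=(0,1)$, the function $\psi$ in the proof of Lemma 2.6 satisfies
$$0<\psi(t)=\|(1,t)\|^2-1\le\|(1,t)\|^2G(t)\qquad(t>0).$$
It therefore vanishes to infinite order at $0$. Approximate symmetry would force $\psi(t)\ge\psi(1)t^{1+K}$ on $(0,1]$. Hence $\Lambda(E)=\infty$, and every $\tau\in(0,1)$ is unstable for one operator on the eight-dimensional space $E^4$.

## 5 Discussion

The conditions $\inf\nu_n>0$ and $\sum(1-\varepsilon_n)\mu_n=\infty$ do not appear in the theorem of Muangchoo et al. (2022). Some such conditions are needed even with the safeguard. Take $E=\mathbb R$, $A=0$, $B=I$ and $a_0=a_1=u=1$. Suppose that $\sum(1-\varepsilon_n)\nu_n<1$, which their hypotheses allow through either factor. Without inertia, $a_{n+1}\ge(1-(1-\varepsilon_n)\nu_n)a_n$, so $\{a_n\}$ stays away from the only solution $0$. Each map $x_n\mapsto a_{n+1}$ is nonexpansive, so the same happens for sufficiently small positive $\tau_n$. In (C1), the constant $c$ plays the role of their $\gamma$, and we keep the step sizes away from the upper endpoint.

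The sharpness results concern $A_n=0$ and bounds on $\tau$ that hold for all relaxation parameters $\varepsilon_n$. We do not claim that the step-size term in (5), or the constant in Theorem 4.1(a), is optimal. The endpoint $\tau=1/(\Lambda(E)-1)$ remains open, as does the exact threshold for one operator on a general space. No claim is made about the speed of convergence.

## 6 Conclusion

On a 2-uniformly convex and uniformly smooth space with approximately symmetric $\phi$, and under (C1) and (C2), the safeguard (3) can be replaced by condition (5), which does not involve the iterates. This covers every $L_p$ with $1<p\le2$. Without approximate symmetry, every constant inertia in $(0,1)$ can cause divergence on $E^4$. The number $1/(\Lambda(E)-1)$ takes the place of the Hilbert space constant $1/3$: without a forward term, it is the exact threshold for finite families on finite powers of $E$.
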